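# Backward-Consistent Diffusion Sampling with Imaginary Noise: Complex Langevin for Monotone Denoisers at Low Per-Cell SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input space solvers for PDE inverse problems adjust the input of a diffusion denoiser until its output fits the data. For linear observations with Gaussian noise, we show that a Jacobian-free form of this optimization is the drift of a complex Langevin equation. Restoring the missing noise, which is imaginary, turns the optimization into posterior inference.

We assume that the prior is bounded and that its denoiser extends to a monotone map on a complex tube of radius $\rho$. Let $\delta\le\rho^2$ be the largest signal-to-noise ratio (SNR) of a single one of the $n$ cells. We prove that, for every data vector, the average denoiser output after burn-in equals the posterior denoiser up to $\mathrm{poly}(n)e^{-c\rho^2/\delta}$.

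When $\delta/\rho^2$ is below an inverse logarithm, this gives a polynomial-time posterior sampler with a total variation guarantee at the final noise level. The sampler needs only real evaluations of a uniformly accurate denoiser. The prior need not be local, and random spanning trees are an example. Nonlinear and noiseless observations are not covered.

## 1 Introduction

Sparse observations $y$ of a PDE solution rarely determine the field $a$ that produced it, so one wants samples from the posterior. A diffusion model supplies the prior denoiser $\mathbb E[a\mid a_t]$. Sampling the posterior by reverse diffusion requires the *posterior denoiser* $\mathbb E[a\mid a_t,y]$.

Pan et al. [PAJ+26] propose FunBCS. At each noise level, it moves the denoiser's *input* until the output agrees with the data. They prove that, for a noiseless discontinuous Poisson problem with two prior modes, this selects the correct mode. A discontinuous field can, however, have exponentially many modes, and many of them may fit the data. One must then weight them correctly, which is intractable for general priors [GJP+24]. We ask:

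> *Can optimizing the input of a prior denoiser produce the posterior denoiser?*

**Contributions.** For linear observations with Gaussian noise, the answer is yes under an analytic condition on the prior and a bound on the per-cell SNR $\delta$.

- **A correctness theorem for imaginary noise.** Input space optimization finds the saddle point of an oscillatory integral for the posterior. Adding imaginary Brownian noise gives the complex Langevin method [Par83, Kla83], which can converge to wrong answers [ASS10]. For $\rho$-monotone priors (Definition 1) and $\delta\le\rho^2$, we prove that its error after burn-in is $\mathrm{poly}(n)e^{-c\rho^2/\delta}$ (Theorem 1). No further condition is placed on the number of sensors, the conditioning or the data.
- **A sampler.** If $\delta\lesssim\rho^2/\log n$ and the denoiser is uniformly accurate, polynomially many real denoiser calls sample the posterior (Theorem 2). The admissible priors include some with hard global constraints (Proposition 2).
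- **The roles of the noise and of the hypothesis.** The noise can be dropped when there are few enough sensors (Theorem 3), but not in general (Proposition 1). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the bound on $\delta$ is optimal up to the logarithm, and a Lipschitz bound on real inputs cannot replace the complex hypothesis (Proposition 3).

## 2 Background

**Linear PDE inverse problems.** The field $a\in[-1,1]^n$, with $n\ge2$, has prior $\mu$. We call the prior *two-phase* if $a\in\{\pm1\}^n$. We observe
$$y=Aa+\gamma\xi,\qquad \xi\sim\mathcal N(0,I_m),\quad \gamma>0,\quad m\le n,$$
where $A\neq0$ composes a linear solution operator with the sensors. The posterior is $\mu^y$. Put
$$B=A/\gamma,\qquad \delta=\max_j|Be_j|^2 .$$
Thus $\delta$ is the SNR of one cell. The total SNR $\|B\|^2$ can be as large as $n\delta$.

Throughout, $|\cdot|$ is the Euclidean norm, and $x\cdot x'=\sum_jx_jx_j'$ is bilinear, also for complex vectors. The letters $c,C$ denote absolute positive constants that may change from line to line.

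**Diffusion priors.** We use white diffusion noise, $a_t=a+\sigma\varepsilon$. Define
$$Z(h,\tau)=\int e^{h\cdot a-\tau|a|^2/2}\mu(da),\qquad \Lambda=\log Z,\qquad \phi=\nabla_h\Lambda .$$
The exact denoiser is $D^*(v,\sigma)=\phi(v/\sigma^2,1/\sigma^2)$. We write $D_\theta$ for a learned denoiser and $D^y(a_t,\sigma)=\mathbb E[a\mid a_t,y]$ for the posterior denoiser.

**Input space optimization.** The analysis of FunBCS concerns the flow
$$\dot v=-\gamma^{-2}\,\nabla D^*(v,\sigma)^\top A^\top\big(AD^*(v,\sigma)-y\big).$$

## 3 Analysis of Real Input Space Optimization

We study a variant of this flow. We remove the Jacobian and add a pull toward $a_t$, as in [ALH+25]:
$$\dot v=-(v-a_t)-\frac{\sigma^2}{\gamma^2}A^\top\big(AD^*(v,\sigma)-y\big).\tag{1}$$
All proofs are in Appendix C.

Set $\tau_0=\sigma^{-2}$ and $h_0=a_t/\sigma^2+B^\top y/\gamma$, and write $v=\sigma^2(h_0+B^\top\lambda)$. Then (1) is induced by $\dot\lambda=-\nabla S(\lambda)$, where
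$$S(\lambda)=\tfrac12\lambda\cdot\lambda+\Lambda(h_0+B^\top\lambda,\tau_0).$$

The same function describes the posterior. The Hubbard–Stratonovich identity $e^{-|Ba|^2/2}=\mathbb E\,e^{i\xi\cdot Ba}$ gives
$$D^y(a_t,\sigma)=\frac{\int_{i\mathbb R^m}\phi(h_0+B^\top\lambda,\tau_0)\,e^{S(\lambda)}d\lambda}{\int_{i\mathbb R^m}e^{S(\lambda)}d\lambda},\tag{2}$$
where $e^\Lambda$ means $Z$ and $\phi e^\Lambda$ means $\nabla Z$. So input space optimization replaces the integral (2) by its saddle point.

**Proposition 1 (The saddle point is biased).** *For every prior, flow (1) started at $\sigma^2h_0$ converges to $v_*=\sigma^2(h_0+B^\top\lambda_*)$, where $\lambda_*$ is the unique real minimizer of $S$. For the uniform two-phase prior, every $m\le n$ and every $\delta\in(0,1]$, there are $A,y,a_t$ such that*
$$|D^*(v_*,\sigma)-D^y(a_t,\sigma)|\ge\delta\sqrt m/7 .$$

**Remark 1.** Averaging over real $\lambda$ reweights the denoising law by a log-convex function of $Aa$, whereas the likelihood is log-concave. This is why the fluctuations in (2) are imaginary. Direct Monte Carlo for (2) faces a sign problem: the denominator can be exponentially smaller, in $m$, than the integral of its modulus.

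## 4 Input Space Optimization with Imaginary Noise

We keep the drift of (1) and add imaginary noise:
$$dv_s=-\Big[v_s-a_t+\frac{\sigma^2}{\gamma^2}A^\top\big(AD^*(v_s,\sigma)-y\big)\Big]ds+i\,\frac{\sqrt2\,\sigma^2}{\gamma}A^\top dW_s .\tag{3}$$
Here $v_0=\sigma^2h_0$ and $W$ is a real Brownian motion in $\mathbb R^m$.

### 4.1 Priors with Monotone Denoisers

Every exact denoiser is monotone on real inputs, because $\nabla^2\Lambda$ is a covariance matrix. We ask that this persist slightly off the real space. Let $T_\rho=\{h\in\mathbb C^n:\|\operatorname{Im}h\|_\infty<\rho\}$.

**Definition 1.** For $\rho\in(0,1]$, the prior is *$\rho$-monotone* if, for every $\tau\ge0$, the function $Z(\cdot,\tau)$ has no zero in $T_\rho$ and $\operatorname{Re}\nabla_h^2\Lambda\succeq0$ on $T_\rho$.

**Proposition 2 (Examples).**

*(a) A prior made of independent blocks of at most $\ell$ cells, with an arbitrary law inside each block, is $1/(3\ell)$-monotone.*

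*(b) A two-phase prior is $1/8$-monotone if $\{j:a_j=1\}$ is a determinantal process with a real symmetric kernel.*

*(c) Take any two-phase prior whose $Z$ has no zero in $T_{\rho_0}$, where $\rho_0\le\pi/4$. Flip each cell independently with probability $\kappa\in(0,1/2]$. The resulting prior is $c\kappa^2\rho_0^4$-monotone.*

**Remark 2.** By (a), every prior is $1/(3n)$-monotone, so we always take $\rho\ge1/(3n)$.

Part (b) includes weighted random spanning trees [BP93]. These are connected channel networks of fixed volume, in which no single cell can be changed alone. Part (c) assumes no Markov structure. It applies to the sector-stable distributions of [AASV21].

### 4.2 Analysis of the Complex Dynamics

**Theorem 1 (Imaginary noise yields the posterior denoiser).** *Let $\mu$ be $\rho$-monotone and let $\delta\le\rho^2$. Fix any $y$, $a_t$ and $\sigma>0$. Let $v_s$ solve (3), and let $\zeta$ be the first time that $\|\operatorname{Im}v_s\|_\infty\ge\rho\sigma^2/4$. Then, for all $s\ge0$,*
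$$\mathbb P(\zeta\le s)\le(1+s)\,n^Ce^{-c\rho^2/\delta}$$
*and*
$$\big|\mathbb E\big[D^*(v_s,\sigma)\mathbf 1_{\zeta>s}\big]-D^y(a_t,\sigma)\big|\le n^C\big(e^{-s/2}+(1+s)e^{-c\rho^2/\delta}\big).$$

**Remark 3.** The usual justification of complex Langevin integrates by parts along the contour in (2). Its boundary terms would then be divided by an exponentially small denominator.

Our proof does not use that contour. We show that the stationary averages of (3) nearly satisfy the identities that posterior averages satisfy exactly. These identities combine into a *forward* heat equation for the normalizing constant. Positivity then controls the relative error.

A learned denoiser accepts only real inputs, so we extrapolate. Let $x_l=-1+2l/q$ for $l=0,\dots,q$, with Lagrange basis polynomials $\ell_l$. Put
$$\widetilde D(v,\sigma)=\sum_{l=0}^q\ell_l(i)\,D_\theta(\operatorname{Re}v+x_l\operatorname{Im}v,\sigma).$$

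> **Algorithm 1: Backward-consistent sampling with imaginary noise**
>
> **Require:** $K$ noise levels, $F$ inner steps, step size $\eta$, $R$ repetitions, degree $q$.
>
> 1. Set $\Delta=\sigma_{\min}^{-2}/K$, $\tau_k=k\Delta$ and $\sigma_k=\tau_k^{-1/2}$. Draw $a^{(1)}\sim\mathcal N(0,\sigma_1^2I)$.
> 2. For $k=1,\dots,K-1$:
>    - *Optimize the input.* Start from $\lambda=0$. For $s=0,\dots,F$, compute
>    $$d\leftarrow\widetilde D\big(a^{(k)}+\sigma_k^2B^\top(y/\gamma+\lambda),\sigma_k\big),\qquad \lambda\leftarrow\lambda-\eta(\lambda+Bd)+i\sqrt{2\eta}\,\xi .$$
>    - *Average.* Let $\hat a_k$ be the mean of the final $\operatorname{Re}d$ over $R$ independent runs, clipped to $[-1,1]^n$.
>    - *Renoise.* Set $a^{(k+1)}=(\tau_ka^{(k)}+\Delta\hat a_k+\sqrt\Delta\,\varepsilon)/\tau_{k+1}$.
> 3. Return $a^{(K)}$.
>
> Every $\xi$ and $\varepsilon$ is a fresh standard Gaussian vector.

**Theorem 2 (Posterior sampling).** *Let $\epsilon,\sigma_{\min}\in(0,1]$ and $N=n/(\epsilon\sigma_{\min})$. Suppose that $\mu$ is $\rho$-monotone, that*
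$$\delta\le c\rho^2/\log N,$$
*and that $|D_\theta-D^*|\le N^{-C}$ on all real inputs at the noise levels used. Then Algorithm 1 can be run with $N^{O(1)}$ denoiser calls and arithmetic operations so that, for every $y$, its output is within total variation $\epsilon$ of $\mu^y*\mathcal N(0,\sigma_{\min}^2I)$.*

*For a two-phase prior and $\sigma_{\min}^{-2}=2\log(n/\epsilon)$, the sign of the output is within total variation $2\epsilon$ of $\mu^y$.*

### 4.3 When the Noise Can Be Dropped, and When No Sampler Works

**Theorem 3 (Few sensors need no noise).** *Let $\mu$ be $\rho$-monotone, with $\nabla_h^2\Lambda\preceq LI$ for all real $h$ and all $\tau\ge0$, where $L\ge1$. Suppose that $\delta\le\rho^2$ and*
$$\omega:=m\,\delta\log(n/\delta)/\rho^2\le c .$$
*Then $|D^*(v_*,\sigma)-D^y(a_t,\sigma)|^2\le CL\omega$ for all $y,a_t,\sigma$. If Algorithm 1 uses $\hat a_k=D^*(v_*,\sigma_k)$, its total variation error is at most $(n\Delta+CL\omega/\sigma_{\min}^2)^{1/2}$.*

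**Proposition 3 (Limits of the hypothesis).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm samples $\mu^y$ within total variation $1/4$ in either of the following families, even with explicit exact denoisers:*

*(i) $\rho$-monotone two-phase priors with $\delta\le C\rho^2$, where $\rho=1/(3\ell)$ for any fixed integer $\ell\ge2$;*

*(ii) two-phase priors with $\nabla^2_h\Lambda\preceq CI$ on all real inputs, and $\delta\le Cn^{-0.9}$.*

## 5 Application to the Discontinuous Poisson Problem

For the one-dimensional Poisson problem of [PAJ+26], the solution matrix is
$$G_{ij}=-\frac{\min(x_i,x_j)\,(1-\max(x_i,x_j))}{n+1},\qquad x_i=\frac{i}{n+1}.$$
Hence $\delta\le m/(16\gamma^2n^2)$ for every placement of the $m$ sensors. For a $\rho$-monotone prior, the SNR condition of Theorem 2 holds once
$$\gamma\ge C\frac{\sqrt{m\log N}}{\rho\,n}.$$

Suppose the sensors lie in $[1/4,3/4]$. Testing $A$ on the constant vector gives $\|A\|^2\ge cm/n$, so the total SNR may be as large as $c\rho^2n/\log N$. For comparison, when $m<n$ and the two-phase prior is not deterministic, the log-concavity criterion of Bruna and Han [BH24] requires total SNR below $1$.

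The prior may also consist of $p$ independent patches of equal size, each with arbitrary random discontinuities. The condition then reads $\gamma\ge C\sqrt{m\log N}/p$, and the mesh enters only through the logarithm.

## 6 Conclusion

Input space optimization, in the form (1), computes the saddle point of the posterior integral. For monotone priors and linear Gaussian observations with small per-cell SNR, the saddle point is accurate when the sensors are few. Imaginary noise removes the restriction on their number and leaves an error that is exponentially small in $\rho^2/\delta$.

## References

- [AASV21] Y. Alimohammadi, N. Anari, K. Shiragur, T.-D. Vuong. Fractionally log-concave and sector-stable polynomials. STOC 2021.
- [AdK00] C. Adami, S. Koonin. Complex Langevin equation and the many-fermion problem. arXiv:nucl-th/0009021.
- [AK00] P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. Theor. Comput. Sci., 2000.
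- [ALH+25] I. Alkhouri et al. SITCOM: Step-wise triple-consistent diffusion sampling for inverse problems. ICML 2025.
- [ASS10] G. Aarts, E. Seiler, I.-O. Stamatescu. The complex Langevin method: when can it be trusted? Phys. Rev. D, 2010.
- [BH24] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.
- [BP93] R. Burton, R. Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. Ann. Probab., 1993.
- [CCL+23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR 2023.
- [EKZ22] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap. Probab. Theory Relat. Fields, 2022.
- [EM22] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
- [FGD02] G. Fredrickson, V. Ganesan, F. Drolet. Field-theoretic computer simulation methods for polymers and complex fluids. Macromolecules, 2002.
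- [GJP+24] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML 2024.
- [GSZ26] H. Guo, D. Spielman, X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639.
- [HS94] B. Helffer, J. Sjöstrand. On the correlation for Kac-like models in the convex case. J. Stat. Phys., 1994.
- [Kla83] J. Klauder. Stochastic quantization. Acta Phys. Austriaca Suppl., 1983.
- [KLR22] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models. COLT 2022.
- [LXC26] I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602.
- [Man26] M. Mandl. Correctness criteria for complex Langevin. arXiv:2604.12388.
- [MRR26] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards. arXiv:2602.16570.
- [MS25] D. Mikulincer, Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.
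- [PAJ+26] Y. Pan, M. Ashiq, C. Jung, Y. Jia, J. Miller, Q. Qu, I. Alkhouri. Backward-consistent diffusion sampling for sparsely observed PDE inverse problems. arXiv:2610.04624.
- [Par83] G. Parisi. On complex probabilities. Phys. Lett. B, 1983.
- [SW99] J. Sjöstrand, W.-M. Wang. Supersymmetric measures and maximum principles in the complex domain. Ann. Sci. ÉNS, 1999.

## A Extended Related Work

**Diffusion inverse solvers.** Moitra, Risteski and Rohatgi [MRR26] observe that a linear tilt of the prior is a shift of the denoiser input. They use real Hubbard–Stratonovich fields for positive definite rewards of bounded rank. They also show that negative definite rewards, the sign that arises from a likelihood, are hard in general. Bruna and Han [BH24] give guarantees in terms of the extreme eigenvalues of $B^\top B$. Lee, Xu and Chi [LXC26] treat Bernoulli–Gaussian priors with random sensing matrices.

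**Ising models.** For an Ising prior, the posterior has an additional negative semidefinite interaction. Koehler, Lee and Risteski [KLR22] handle it using a self-consistent tilt like $\lambda_*$, at a cost exponential in its trace. Mikulincer and Sohn [MS25] expand around such a tilt and prove rapid mixing for high-temperature priors when $m=1$ and $\delta\le n^{-\epsilon}$. Guo, Spielman and Zhang [GSZ26] give a mixing criterion based on the entrywise hyperbolic tangent of the couplings.

**Complex Langevin.** The method is due to [Par83, Kla83]. Its use on Hubbard–Stratonovich fields of repulsive interactions is established in physics [AdK00, FGD02]. The standard correctness criteria concern the simulated process itself [ASS10, Man26]. We know of no earlier proof, for models of this kind, from a priori hypotheses and with polynomial dependence on the dimension.

**Techniques.** The commutation in Lemma 4 is that of Helffer and Sjöstrand [HS94], and related complex-domain ideas appear in [SW99]. Completing $-B^\top B$ to a positive semidefinite matrix is as in [EKZ22, BH24]. The outer loop and its analysis follow [EM22, CCL+23]. Deriving influence bounds from zero-freeness follows [AASV21].

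## B Limitations & Future Directions

Our results concern (1) and (3), not the Adam iteration used in FunBCS. They assume uniform denoiser accuracy, which is stronger than a small score-matching loss. We do not optimize the polynomial exponents, and we report no experiments.

The theorems do not cover nonlinear Darcy flow, noiseless data, or a few macroscopic modes that the data clearly distinguish. They therefore complement the two-mode theorem of [PAJ+26]. We do not know whether zero-freeness alone can replace monotonicity.

## C Proofs

### C.1 Helpful Lemmas

In this subsection $\mu$ is $\rho$-monotone, $1/(3n)\le\rho\le1$ and $\delta\le\rho^2$. In particular, $\|B\|^2\le n$.

A quantity is *negligible* if its norm is at most $n^Ce^{-c\rho^2/\delta}$, uniformly in all parameters. We write $x\approx x'$ if $x-x'$ is negligible. Square roots and polynomial multiples of negligible quantities are negligible. Constants $C_k$ may depend on an order of differentiation $k$.

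**Lemma 1 (Bounds and extension).** *On $T_{3\rho/4}\times[0,\infty)$, the derivatives of $\Lambda$ of order $k\ge1$ are bounded by $n^{C_k}$.*

*There is also a smooth map $\tilde\phi:\mathbb C^n\times[0,\infty)\to\mathbb C^n$ whose real derivatives of order $k\ge0$ are bounded by $n^{C_k}$. It equals $\phi$ on $T_{\rho/2}$, commutes with complex conjugation, and satisfies*
$$\operatorname{Re}\big(\bar z\cdot d_h\tilde\phi[z]\big)\ge-|z|^2/(2n)\qquad\text{for all }z\in\mathbb C^n.$$

*Proof.* For real $h$ and complex $z$ with $\|z\|_\infty<\rho$, we have $\operatorname{Re}\Lambda(h+z)-\Lambda(h)\le n$. The Borel–Carathéodory inequality on complex lines gives $|\Lambda(h+z)-\Lambda(h)|\le14n$ when $\|z\|_\infty\le7\rho/8$. Cauchy's estimates bound the $h$-derivatives. The identity
$$\partial_\tau\Lambda=-\tfrac12(\operatorname{tr}\nabla^2\Lambda+\phi\cdot\phi)$$
bounds the others.

Rescale a fixed even bump to obtain $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $[-\rho/2,\rho/2]$ and supported in $[-2\rho/3,2\rho/3]$. Let $R_0=n^C$ bound $|\phi|$ on $T_{3\rho/4}$. Define
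$$\chi(h)=\prod_j\chi_0(\operatorname{Im}h_j),\qquad \psi(b)=\frac{n^2R_0^2}{2}\int_0^b\chi_0'(x)^2dx,\qquad \tilde\phi_j=\chi\phi_j+i\psi(\operatorname{Im}h_j).$$

Only the inequality needs checking. Put $g=\sum_j\chi_0'(\operatorname{Im}h_j)^2(\operatorname{Im}z_j)^2$, so that $|d\chi[z]|\le\sqrt{ng}$. The Hermitian part of the complex symmetric matrix $\nabla^2\Lambda$ is $\operatorname{Re}\nabla^2\Lambda\succeq0$. Hence
$$\operatorname{Re}\big(\bar z\cdot d_h\tilde\phi[z]\big)\ge-R_0|z|\sqrt{ng}+\tfrac12n^2R_0^2\,g\ge-|z|^2/(2n).\qquad\square$$

**The auxiliary diffusion.** Take parameters $\vartheta=(h,\tau,r)\in\mathbb R^n\times[0,\infty)\times[0,1]$. For $\lambda\in\mathbb C^m$, put
$$H(\lambda)=h+rB^\top\lambda,\qquad G(\lambda)=\lambda+rB\,\tilde\phi(H(\lambda),\tau),$$
and consider
$$d\lambda_s=-G(\lambda_s)\,ds+i\sqrt2\,dW_s .\tag{4}$$
By Lemma 1,
$$\operatorname{Re}\big(\bar z\cdot dG[z]\big)\ge|z|^2/2 .\tag{5}$$
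Thus solutions driven by the same noise approach each other at rate $e^{-s/2}$. There is a unique stationary law, and we write $\langle\cdot\rangle$ for expectation under it. This law is invariant under conjugation.

The drift is $-\lambda$ plus a term bounded by $n^C$. Hence $\mathbb E|\lambda_s|^k\le n^{C_k}$, both for the stationary solution and for the solution started at $0$.

Let $\lambda^k$ be the Euler chain for (4) with $\lambda^0=0$ and step $\eta\le1/(2\operatorname{Lip}(G)^2)$. By (5), the map $\lambda\mapsto\lambda-\eta G(\lambda)$ has Lipschitz constant at most $(1-\eta/2)^{1/2}\le1-\eta/4$.

**Lemma 2 (Confinement).** *Consider the Euler chain, the solution started at $0$, or the stationary solution. At every time, and for every $j$,*
$$\mathbb P(|\operatorname{Im}H_j|>x)\le2e^{-x^2/(8\delta)},\qquad \mathbb P(|\operatorname{Re}H_j-\mathbb E\operatorname{Re}H_j|>x)\le2e^{-x^2/(8\delta)}.\tag{6}$$
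*For the two diffusions, the probability that $\|\operatorname{Im}H\|_\infty$ reaches $\rho/4$ by time $s$ is at most $1+s$ times a negligible quantity.*

*Proof.* As a function of its Gaussian increments, $\lambda^k$ has squared Lipschitz constant at most $2\eta\sum_{l\ge0}(1-\eta/2)^l=4$. So $H_j$ is $2\sqrt\delta$-Lipschitz. Negating the increments conjugates the chain, so $\operatorname{Im}H_j$ has mean zero. Gaussian concentration gives (6) for the chain. Letting $\eta\to0$, and then letting time tend to infinity, gives the other cases.

The process $b=\operatorname{Im}H_j(\lambda_s)$ has drift bounded by $|b|+n^C$ and quadratic variation rate at most $2$. Take a smooth cutoff with values in $[0,1]$ that vanishes for $|b|\le\rho/8$ and equals $1$ for $|b|\ge\rho/4$. Itô's formula, stopped when $|b|$ reaches $\rho/4$, bounds the hitting probability by
$$\mathbb P(|b_0|>\rho/8)+n^C\int_0^s\mathbb P(|b_u|>\rho/8)\,du .$$
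Apply (6) and sum over $j$. $\square$

**Almost holomorphic functions.** Let $\partial_j$ and $\bar\partial_j$ be the Wirtinger derivatives on $\mathbb C^m$. We call a smooth function $f$:

- *tame* if its real derivatives of each order $k\ge0$ are bounded by $(n(1+|\lambda|))^{C_k}$;
- *null* if it is tame and $\langle|\nabla^kf|\rangle$ is negligible for each $k\ge0$, with constants depending on $k$;
- *almost holomorphic* if it is tame and every $\bar\partial_jf$ is null.

These terms apply entrywise to vectors and matrices. We write $f\equiv g$ if $f-g$ is null.

Derivatives of null functions are null. A null function times a tame function is null, because $\langle|fg|\rangle^2\le\langle|f|\rangle\langle|f||g|^2\rangle$. Hence almost holomorphic functions are closed under products and under $\partial_j$.

Let $\mathcal U=\{\lambda:H(\lambda)\in T_{\rho/2}\}$. By (6), a tame function that vanishes on $\mathcal U$ is null. So a tame function that is holomorphic on $\mathcal U$ is almost holomorphic.

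On $\mathcal U$ we have $G=\partial S$, where now $S=\frac12\lambda\cdot\lambda+\Lambda(H,\tau)$. Hence $G$ is almost holomorphic, and the matrix $M_{jk}=\partial_jG_k$ satisfies $M\equiv M^\top$. Averaging (5) over $z$ and $iz$, and transposing, gives $\operatorname{Re}(\bar z\cdot Mz)\ge|z|^2/2$ everywhere.

Put $\mathcal D_j=\partial_j+G_j$ and $\operatorname{Div}U=\sum_j\mathcal D_jU_j$. The generator of (4) is
$$\mathcal L=-\sum_j(\partial_j-\bar\partial_j)^2-G\cdot\partial-\bar G\cdot\bar\partial .$$
Stationarity gives $\langle\mathcal Lf\rangle=0$ for tame $f$. For almost holomorphic $f$,
$$\mathcal Lf\equiv-\operatorname{Div}\partial f .\tag{7}$$

**Lemma 3 (Poisson equations).** *Let the function $f$ and the vector field $X$ be almost holomorphic. Then there are almost holomorphic $g$ and $U$ such that*
$$-\mathcal Lg=f-\langle f\rangle,\qquad (M-\mathcal L)U=X .$$

*Proof.* Let $\Phi_s(\lambda)$ be the solution of (4) started at $\lambda$. Let $\dot Q_s=-Q_sM(\Phi_s)$ with $Q_0=I$. Define
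$$g=\int_0^\infty\big(\mathbb Ef(\Phi_s)-\langle f\rangle\big)\,ds,\qquad U=\int_0^\infty\mathbb E\big[Q_sX(\Phi_s)\big]\,ds .$$

Pathwise, $\|d\Phi_s\|$ and $\|Q_s\|$ are at most $e^{-s/2}$. Each of their further derivatives solves a linear equation with the same contraction rate. Its forcing is a sum of products that contain at least two previously bounded decaying factors. By induction, these derivatives are at most $n^{C_k}e^{-s/2}$.

Together with coupling to the stationary solution, this shows that $g$ and $U$ are well defined and tame. The Markov property gives the two equations.

Now draw $\lambda$ from the stationary law. Suppose its path keeps $\|\operatorname{Im}H\|_\infty<\rho/4$ up to time $s$. Then paths from nearby points stay in $\mathcal U$, so $\Phi_s$ and $Q_s$ are holomorphic near $\lambda$. On this event,
$$\bar\partial\big[Q_sX(\Phi_s)\big]=Q_s\,(\bar\partial X)(\Phi_s)\,\overline{\partial\Phi_s}.$$
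The derivatives of order $k$ of this expression are bounded by
$$n^{C_k}e^{-s/2}\sum_{l\le k}|\nabla^l\bar\partial X|(\Phi_s).$$
Since $\Phi_s$ has the stationary law, this bound has expectation $e^{-s/2}$ times a negligible quantity.

On the complementary event, use tameness, Cauchy–Schwarz and Lemma 2. The contribution is $(1+s)e^{-s/2}$ times a negligible quantity. Integrating over $s$ shows that $\bar\partial U$ is null. The same argument, without $Q_s$, applies to $g$. $\square$

**Lemma 4 (Integration by parts).** *If $X$ is almost holomorphic, then $\langle\operatorname{Div}X\rangle\approx0$.*

*Proof.* We have $\partial_j\mathcal D_k=\mathcal D_k\partial_j+M_{jk}$. The commutator of $\mathcal D_j$ and $\mathcal D_k$ is multiplication by the null function $M_{jk}-M_{kj}$. With $U$ from Lemma 3, equation (7) gives
$$\mathcal L\operatorname{Div}U\equiv-\sum_{j,k}\mathcal D_j\partial_j\mathcal D_kU_k\equiv-\sum_{j,k}\mathcal D_k\mathcal D_j\partial_jU_k-\operatorname{Div}(MU)\equiv\operatorname{Div}(\mathcal LU-MU).$$
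The right side is $-\operatorname{Div}X$, and the left side has stationary mean zero. $\square$

For a coordinate $\alpha$ of $\vartheta$, put $V_\alpha=\chi(H)\,\partial_\alpha S$, extended by zero where $\chi(H)=0$. This function is tame and is holomorphic on $\mathcal U$. It satisfies $\partial V_\alpha\equiv\partial_\alpha G$.

**Lemma 5 (Linear response).** *Let $f(\lambda,\vartheta)$ satisfy the tame bounds for its derivatives in both variables. Then $\langle f\rangle$ is smooth in $\vartheta$, with derivatives of order $k$ bounded by $n^{C_k}$. If $f$ is also holomorphic on $\mathcal U$, then*
$$\partial_\alpha\langle f\rangle\approx\langle\partial_\alpha f\rangle+\langle V_\alpha f\rangle-\langle V_\alpha\rangle\langle f\rangle .$$

*Proof.* Start (4) at $0$. Each $\vartheta$-derivative of $\lambda_s$ solves a contracting linear equation. Its forcing is bounded by a polynomial in $n$, $|\lambda_s|$ and the lower derivatives. So all its moments are polynomially bounded, uniformly in $s$. The derivatives of $\mathbb Ef(\lambda_s,\vartheta)$ therefore obey the stated bounds. Letting $s\to\infty$ and using Arzelà–Ascoli proves the first claim.

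For the formula, the explicit dependence of $f$ on $\vartheta$ contributes $\langle\partial_\alpha f\rangle$. So freeze $f$, and the function $g$ of Lemma 3, at a parameter $\vartheta_0$. From $\langle\mathcal L_\vartheta g\rangle_\vartheta=0$ we get
$$\langle f\rangle_\vartheta-\langle f\rangle_{\vartheta_0}=\big\langle(\mathcal L_\vartheta-\mathcal L_{\vartheta_0})g\big\rangle_\vartheta .$$
Differentiating at $\vartheta_0$ gives
$$\partial_\alpha\langle f\rangle=-\big\langle\partial_\alpha G\cdot\partial g+\overline{\partial_\alpha G}\cdot\bar\partial g\big\rangle\approx-\langle\partial V_\alpha\cdot\partial g\rangle .$$
By (7),
$$\operatorname{Div}(V_\alpha\partial g)\equiv\partial V_\alpha\cdot\partial g+V_\alpha(f-\langle f\rangle).$$
Lemma 4 completes the proof. $\square$

**Lemma 6 (Real evaluations suffice).** *Suppose that $|D_\theta-D^*|\le16^{-q}$ on real inputs and that $\|\operatorname{Im}v\|_\infty\le\rho\sigma^2/20$. Then $|\widetilde D(v,\sigma)-D^*(v,\sigma)|\le n^C4^{-q}$.*

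*Proof.* The map $z\mapsto D^*(\operatorname{Re}v+z\operatorname{Im}v,\sigma)$ is holomorphic and bounded by $n^C$ for $|z|\le10$. Hermite's formula bounds its interpolation error at $z=i$ by $n^C(\sqrt2/9)^{q+1}$. Errors in the evaluations are amplified by at most
$$\sum_l|\ell_l(i)|\le2^{q/2}\Big(\frac q2\Big)^q\sum_l\frac1{l!\,(q-l)!}\le(\sqrt2\,e)^q\le4^q .\qquad\square$$

### C.2 Proof of Proposition 1

On $\mathbb R^m$ the function $S$ is $1$-strongly convex, so its gradient flow converges to its unique minimizer.

Take $\gamma=1$, $A=\sqrt\delta\,[I_m\ \ 0]$, $y=0$ and $a_t=\sigma^2\mathbf 1$. The likelihood is constant on $\{\pm1\}^n$, so $D^y_j=\tanh1$.

For $j\le m$, the saddle point output $x$ solves $x=\tanh(1-\delta x)$. Hence $0<x<1$ and $x\ge\tanh(1-x)$, which forces $x\ge0.4$. Therefore $\tanh1-x\ge\delta x/\cosh^2 1\ge\delta/7$. $\square$

### C.3 Proof of Proposition 2

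**(a)** The blocks stay independent under the tilts, so consider one block. Let $a,a'$ be independent samples from its tilt by $(\operatorname{Re}h,\tau)$, and let $b=\operatorname{Im}h$. Since $|b\cdot a|<1/3$, the number $\mathbb Ee^{ib\cdot a}$ is nonzero and has argument less than $1/3$ in absolute value. For real $w$,
$$w\cdot\nabla^2\Lambda\,w=\frac{\mathbb E\big[(w\cdot(a-a'))^2e^{ib\cdot(a+a')}\big]}{2\,(\mathbb Ee^{ib\cdot a})^2}.$$
This is either zero or has argument less than $4/3<\pi/2$ in absolute value.

**(b)** For two-phase priors, $\tau$ only multiplies $Z$ by a constant. Every such determinantal process is a marginal of one whose kernel is a projection, and taking marginals preserves monotonicity. For a projection kernel $VV^\top$, Cauchy–Binet gives
$$Z(h)\propto e^{-\sum_jh_j}\det\big(V^\top e^{2\operatorname{diag}h}V\big).$$

Absorb $\operatorname{Re}h$ into $V$ and orthonormalize its columns. Put $E=e^{2i\operatorname{diag}(\operatorname{Im}h)}$ and $Y=V^\top EV$. Since $\|E-I\|\le1/4$, the matrix $Y$ is invertible and $\|Y^{-1}-I\|\le1/3$. In particular, $Z\ne0$.

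For real $w$, put $W=2\operatorname{diag}w$. Differentiating twice gives
$$w\cdot\nabla^2\Lambda\,w=\operatorname{tr}\big[Y^{-1}(WV)^\top(E-EVY^{-1}V^\top E)\,WV\big].$$
The middle matrix is symmetric and annihilates $V$. So we may replace $WV$ by $U=(I-VV^\top)WV$. Since $U^\top V=0$, the trace equals $\operatorname{tr}(Y^{-1}U^\top XU)$, where
$$X=E-(E-I)VY^{-1}V^\top(E-I),\qquad \|X-I\|\le1/3 .$$
It therefore differs from $\|U\|_F^2$ by at most $\frac79\|U\|_F^2$, and its real part is nonnegative.

**(c)** Let $Z_0$ belong to the unflipped prior. The function $\tanh$ maps the strip $|\operatorname{Im}z|<\rho_0$ bijectively onto a convex lens containing $0$. So for $h\in T_{\rho_0}$ there is $h'\in T_{\rho_0}$ with $\tanh h'_j=(1-2\kappa)\tanh h_j$. Then
$$Z(h)=Z_0(h')\prod_j\frac{\cosh h_j}{\cosh h_j'}\neq0 .$$

*Lower bound on real inputs.* Fix a real $h$, and let $d_j$ be the variance of cell $j$ under the tilt. Given the unflipped field, the cells are independent with means $\tanh(h_j\pm\beta)$, where $e^{2\beta}=(1-\kappa)/\kappa$. The unconditional mean lies between these two values. Since $\log\cosh^2$ is $2$-Lipschitz, each conditional variance is at least $e^{-4\beta}d_j\ge\kappa^2d_j$. Hence
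$$w\cdot\nabla^2\Lambda(h)\,w\ge\kappa^2\sum_jd_jw_j^2 .\tag{8}$$

*Upper bound on complex inputs.* Write $Z=e^{h_j}Z_j^++e^{-h_j}Z_j^-$, where $Z_j^\pm$ do not depend on $h_j$. By Hurwitz's theorem, $Z_j^\pm$ have no zeros in $T_{\rho_0}$. So $\phi_j=\tanh u_j$, with $u_j=h_j+\frac12\log(Z_j^+/Z_j^-)$.

We can vary $h_j$ freely in its strip without creating a zero of $Z$. By connectedness, $|\operatorname{Im}(u_j-h_j)|\le\pi/2-\rho_0$ on $T_{\rho_0}$.

Consider the polydisc of radius $\rho_0/2$ about the real point $h$. There $|\operatorname{Im}u_j|\le\pi/2-\rho_0/2$. The Borel–Carathéodory and Cauchy inequalities on complex lines also give
$$|u_j-u_j(h)|\le C,\qquad \sum_k|\partial_ku_j|\le C/\rho_0 .$$
Since $|\cosh(x+ib)|\ge\cosh x\,|\cos b|$, we obtain $\sum_k|\partial_j\partial_k\Lambda|\le Cd_j\rho_0^{-3}$. By symmetry of the Hessian,
$$|w\cdot\nabla^2\Lambda\,w|\le C\rho_0^{-3}\sum_jd_jw_j^2$$
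on the polydisc.

By the Schwarz lemma, moving from $h$ to $h+ib$ changes this quadratic form by at most $C\|b\|_\infty\rho_0^{-4}\sum_jd_jw_j^2$. Comparison with (8) proves the claim. $\square$

### C.4 Proof of Theorem 1

**Step 1: identities for the stationary averages.** Define
$$p=\chi(H)\,\phi(H,\tau),\qquad P=\chi(H)\,\big(\nabla^2\Lambda+\phi\phi^\top\big)(H,\tau).$$
Their averages $\hat p=\langle p\rangle$ and $\hat P=\langle P\rangle$ are real, by conjugation symmetry. We have
$$V_{h_j}=p_j,\qquad V_\tau=-\tfrac12\operatorname{tr}P,\qquad V_r=\lambda\cdot Bp .$$

Lemma 5 with $f=p$ gives
$$\nabla_h\hat p\approx\hat P-\hat p\hat p^\top .\tag{9}$$
On $\mathcal U$ we have $\operatorname{Div}(Bp)=V_r+r\operatorname{tr}(B^\top BP)$. So Lemma 4 gives
$$\langle V_r\rangle\approx-r\operatorname{tr}(B^\top B\hat P).\tag{10}$$
On $\mathcal U$ we also have $\partial_{h_j}V_\alpha=\partial_\alpha V_{h_j}$. Two applications of Lemma 5 then give
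$$\nabla_h\langle V_\alpha\rangle\approx\partial_\alpha\hat p\qquad\text{for }\alpha\in\{\tau,r\}.\tag{11}$$

**Step 2: an approximate heat equation.** Restrict the parameters to the path $\tau(r)=\tau_0+n(1-r^2)$. Put $\Sigma=nI-B^\top B\succeq0$. Define the real function
$$\Psi(h,r)=\Lambda(h,\tau(0))+\int_0^r\big\langle V_r-2nu\,V_\tau\big\rangle_{(h,\tau(u),u)}\,du .$$
By Lemmas 1 and 5, its derivatives of order $k\ge1$ are bounded by $n^{C_k}$. By (10), $\partial_r\Psi\approx r\operatorname{tr}(\Sigma\hat P)$.

At $r=0$ we have $\hat p=\phi(h,\tau(0))$. Integrating (11) along the path therefore gives $\nabla_h\Psi\approx\hat p$, uniformly in $h\in\mathbb R^n$.

Landau's inequality on lines states that $\|f'\|_\infty\le2\|f\|_\infty^{1/2}\|f''\|_\infty^{1/2}$. Applied to the entries of $\nabla_h\Psi-\hat p$, it gives $\nabla_h^2\Psi\approx\nabla_h\hat p$. With (9), we conclude that
$$\hat P\approx\nabla_h^2\Psi+\nabla_h\Psi\,\nabla_h\Psi^\top .$$
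Hence $\hat Z=e^\Psi$ satisfies
$$\partial_r\hat Z=r\operatorname{tr}(\Sigma\nabla_h^2\hat Z)+e(h,r)\,\hat Z,\tag{12}$$
where $e$ is a real function and $\|e\|_\infty$ is negligible.

**Step 3: comparison with the posterior.** The true normalizing constant is
$$Z^*(h,r)=\int e^{h\cdot a-\tau(r)|a|^2/2-r^2|Ba|^2/2}\mu(da)=\int e^{h\cdot a-\tau(0)|a|^2/2+r^2a\cdot\Sigma a/2}\mu(da).$$
It solves (12) with $e=0$, and it equals $\hat Z$ at $r=0$.

Both functions are positive, and they and their derivatives grow at most exponentially in $h$. The Feynman–Kac formula represents them as expectations over the same Gaussian path. The integrands are positive and differ by the factor $\exp\int e\,dr$. Therefore
$$|\Psi-\log Z^*|\le\|e\|_\infty .$$

Since $0\preceq\nabla_h^2\log Z^*\preceq nI$, Landau's inequality gives $\nabla_h\log Z^*\approx\nabla_h\Psi\approx\hat p$. At $(h,r)=(h_0,1)$ this reads
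$$\langle p\rangle\approx D^y(a_t,\sigma).\tag{13}$$

**Step 4: finite time.** Start (4) at $0$ with $\vartheta=(h_0,\tau_0,1)$. Up to time $\zeta$, we have $v_s=\sigma^2H(\lambda_s)$ and $D^*(v_s,\sigma)=p(\lambda_s)$. Lemma 2 bounds $\mathbb P(\zeta\le s)$. Contraction gives $|\mathbb Ep(\lambda_s)-\langle p\rangle|\le n^Ce^{-s/2}$. Since $|p|\le n^C$, the theorem follows from (13). $\square$

### C.5 Proof of Theorem 2

**Inner loop.** Put $\epsilon_1=\epsilon\sigma_{\min}$. We show that, for every value of $a^{(k)}$,
$$\mathbb E\big|\hat a_k-D^y(a^{(k)},\sigma_k)\big|^2\le\epsilon_1^2 .\tag{14}$$

Couple the Euler chain $\lambda^s$ and the stationary solution of (4) through the same noise. In one step, their $L^2$ distance is multiplied by at most $1-\eta/4$ and then increased by at most $n^C\eta^{3/2}$. Hence
$$|\mathbb Ep(\lambda^F)-\langle p\rangle|\le n^C\big(e^{-\eta F/4}+\sqrt\eta\big).$$
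The mean of $R$ independent copies has root mean square fluctuation at most $n^C/\sqrt R$.

Take $\eta=N^{-C_1}$, $F=\lceil C_1\eta^{-1}\log N\rceil$ and $R=\lceil N^{C_1}\rceil$, with $C_1$ large. Both errors are then at most $\epsilon_1/5$. The error in (13) is also at most $\epsilon_1/5$ if the constant $c$ in the hypothesis is small.

By (6), all $R$ Euler chains keep $\|\operatorname{Im}H\|_\infty\le\rho/40$ at every step, except with probability
$$2nR(F+1)\,e^{-\rho^2/(12800\,\delta)}.$$
On this good event, compare each implemented chain with its Euler chain. Let $\epsilon_2=n^C4^{-q}$ be the error in Lemma 6. While their distance $d_s$ is at most $\rho/40$, that lemma applies and gives
$$d_{s+1}\le(1-\eta/4)\,d_s+\eta\sqrt n\,\epsilon_2 .$$

Take $q=\lceil C_2\log N\rceil$ with $C_2$ large. This fixes the required denoiser accuracy $16^{-q}$. By induction, $d_s\le4\sqrt n\,\epsilon_2\le\rho/40$ for all $s$, and the two outputs differ by at most $\epsilon_1/5$.

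Clipping does not increase the distance to $D^y$. Off the good event, it bounds that distance by $2\sqrt n$. For small $c$, this event contributes at most $\epsilon_1/5$ in $L^2$. The five errors together prove (14).

**Outer loop.** Let $a\sim\mu^y$ and $X_\tau=\tau a+W_\tau$, with $W$ now a Brownian motion in $\mathbb R^n$. In its own filtration, $X$ solves $dX=\bar a_\tau\,d\tau+dW'$, where
$$\bar a_\tau=D^y(X_\tau/\tau,\tau^{-1/2})$$
is a martingale with values in $[-1,1]^n$ [EM22].

The sequence $\tau_ka^{(k)}$ solves the same equation with drift $\hat a_k$ on $[k\Delta,(k+1)\Delta)$, where $\hat a_0=0$. Condition on the randomness of the inner loops, apply Girsanov's theorem, and average. The KL divergence from the exact terminal law to the algorithm's is at most
$$\frac12\sum_{k=0}^{K-1}\int_{k\Delta}^{(k+1)\Delta}\mathbb E|\bar a_\tau-\hat a_k|^2\,d\tau\le2n\Delta+\frac{\epsilon_1^2}{\sigma_{\min}^2}.\tag{15}$$
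Here the squared martingale increments sum to at most $n$ in expectation. The first interval costs a further $n\Delta$, and the others are controlled by (14).

Choose $K=\lceil2n/\epsilon_1^2\rceil$, so that $\Delta\le\epsilon^2/(2n)$. Pinsker's inequality gives total variation at most $\epsilon$. The number of denoiser calls is at most $KR(F+1)(q+1)=N^{O(1)}$.

For a two-phase field, the final noise changes some sign with probability at most $ne^{-1/(2\sigma_{\min}^2)}=\epsilon$. $\square$

### C.6 Proof of Theorem 3

**A Harnack inequality.** Fix a real $h$. Put $\Gamma=\nabla^2\Lambda(h)$ and $\|x\|_\Gamma^2=x\cdot\Gamma x$. For real $x$, the function $x\cdot\nabla^2\Lambda\,x$ has nonnegative real part on $T_\rho$. Carathéodory's inequality and polarization give
$$\big|x\cdot(\nabla^2\Lambda(h+z)-\Gamma)\,x'\big|\le\frac{4\|z\|_\infty}{\rho}\,\|x\|_\Gamma\|x'\|_\Gamma\tag{16}$$
for real $x,x'$ and complex $z$ with $\|z\|_\infty\le\rho/2$.

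**Setup.** Let $\lambda$ be stationary for $\vartheta=(h_0,\tau_0,1)$. Put
$$h_*=h_0+B^\top\lambda_*,\quad u=\operatorname{Re}\lambda-\lambda_*,\quad w=B^\top u,\quad b=B^\top\operatorname{Im}\lambda,\quad \Gamma=\nabla^2\Lambda(h_*+w).$$
Let $t^2=C_1\omega/m$. Let $\mathcal E$ be the event that $\|b\|_\infty$ and $\|w-\langle w\rangle\|_\infty$ are both at most $t\rho$.

For large $C_1$, (6) and Cauchy–Schwarz show that the complement of $\mathcal E$ contributes at most $\delta$ to each average below. Also $\delta\le t^2$. If $c$ is small, then $mt^2$ is small and the error in (13) is at most $\delta$.

On $\mathcal E$, inequality (16) gives
$$\phi(H)=\phi(h_*+w)+i\Gamma b+e,\qquad |x\cdot e|\le4t\,\|x\|_\Gamma\|b\|_\Gamma\quad\text{for all real }x.$$

**Imaginary part.** Stationarity of $|\operatorname{Im}\lambda|^2$ gives $\big\langle|\operatorname{Im}\lambda|^2+b\cdot\operatorname{Im}\tilde\phi(H)\big\rangle=m$. Since $t\le1/8$, it follows that
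$$\big\langle\|b\|_\Gamma^2\mathbf 1_{\mathcal E}\big\rangle\le4m .$$

**Real part.** Put $X=w\cdot(\phi(h_*+w)-\phi(h_*))\ge0$ and $Y=\langle|u|^2+X\rangle$. Stationarity of $|u|^2$, together with $\lambda_*=-B\phi(h_*)$, gives
$$Y\le4t\,\big\langle\|w\|_\Gamma\|b\|_\Gamma\mathbf 1_{\mathcal E}\big\rangle+\delta .$$

Apply (16) along the segment from $h_*+w$ toward $h_*$. This gives
$$X\ge\tfrac12\|w\|_\Gamma^2\,\min\big(1,\ \rho/(8\|w\|_\infty)\big).$$
On $\mathcal E$ we have $\|w\|_\infty\le\sqrt{\delta Y}+t\rho\le\rho(1+\sqrt Y)$. So $\|w\|_\Gamma^2\le16(1+\sqrt Y)X$ there. By Cauchy–Schwarz,
$$Y\le32\,t\sqrt{mY(1+\sqrt Y)}+\delta .$$
Since $mt^2$ is small, this first forces $Y<1$ and then $Y\le Cmt^2$.

**Conclusion.** The function $\Lambda$ is convex and $L$-smooth on real inputs, so $|\phi(h_*+w)-\phi(h_*)|^2\le LX$. Also $|\operatorname{Re}e|\le4t\sqrt L\,\|b\|_\Gamma$ on $\mathcal E$. Since $\langle p\rangle$ is real,
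$$|\langle p\rangle-\phi(h_*)|\le\sqrt{LY}+8t\sqrt{Lm}+\delta\le C\sqrt{L\omega}.$$
With (13), this proves the first claim. The second follows from (15), with $\epsilon_1^2=CL\omega$, and Pinsker's inequality. $\square$

### C.7 Proof of Proposition 3

There is $\epsilon_0>0$ such that it is NP-hard to find a cut within $\epsilon_0k$ of the maximum in a cubic graph on $k$ vertices [AK00]. Fix $\beta\ge\max(1,14/\epsilon_0)$.

**Construction.** Give each vertex $u$ an independent uniform sign $s_u$ and a block of $\ell$ cells. Given $s$, the cells are independent signs, with mean $\theta s_u$ in block $u$. Let $T_u$ be the block sum divided by $\theta\ell$.

For each edge $uv$, observe $\sqrt\beta\,(T_u+T_v)$, with $\gamma=1$ and $y=0$. Then $\delta=3\beta/(\theta\ell)^2$. The likelihood is $e^{-\beta\mathcal Q(T)}$, where
$$\mathcal Q(T)=\tfrac12\sum_{uv}(T_u+T_v)^2 .$$
The value $\mathcal Q(s)\le3k$ is twice the number of uncut edges. Each block is a mixture of two product measures, so the denoiser is explicit.

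**A posterior sample gives a good cut.** Let $\mathcal B=\{|T-s|^2>k/\beta^2\}$. This event has probability zero when $\theta=1$. In general, Hoeffding's lemma gives
$$\mathbb P(\mathcal B\mid s)\le2^{k/2}e^{-\theta^2\ell k/(4\beta^2)}.$$
This is at most $e^{-(3\beta+20)k}$ once $\theta^2\ell\ge\nu$, for a constant $\nu=\nu(\beta)$.

Outside $\mathcal B$, we have $|\mathcal Q(T)-\mathcal Q(s)|\le3|T-s||T+s|\le9k/\beta$. So the normalizing constant is at least $e^{-\beta\mathcal Q_{\min}-11k}$, where $\mathcal Q_{\min}=\min_s\mathcal Q(s)$.

It follows that, with posterior probability at least $1-2e^{-k}$, the event $\mathcal B$ fails and $\mathcal Q(s)\le\mathcal Q_{\min}+21k/\beta$. In that case $\operatorname{sign}T$ differs from $s$ on at most $k/\beta^2$ vertices. It therefore defines a cut within $14k/\beta\le\epsilon_0k$ of the maximum.

**The two families.** For (i), take $\theta=1$. By Proposition 2(a) the prior is $\rho$-monotone with $\rho=1/(3\ell)$, and $\delta=27\beta\rho^2$.

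For (ii), take $\ell=k^9$ and $\theta=\sqrt{\nu/\ell}$, so that $n=k^{10}$ and $\delta=O(n^{-0.9})$. Under any real tilt, each block is a mixture of two product measures whose means differ by at most $2\theta$ in each coordinate. Hence
$$\nabla^2\Lambda\preceq(1+\theta^2\ell)\,I=(1+\nu)\,I .\qquad\square$$
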